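# Multi-View Weighted Majority Vote Learning: PAC-Bayesian Bounds Without the $\sqrt m$ Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes-kl inequality behind current guarantees for multi-view majority votes contains the term $\ln(2\sqrt m/\delta)$, where $m$ is the sample size. The factor $2\sqrt m$ is Maurer's single-view factor from 2004. We replace it by $10+\frac32\ln m$, for all posteriors at once and with the rest of the inequality unchanged. When the divergence plus $\ln(1/\delta)$ is at most $m^{1/7}$, a universal constant suffices. In the PAC-Bayes-$\lambda$ inequality we replace the factor by $2$, simultaneously for all $\lambda$. These results also improve the single-view inequalities. They tighten the first-order, second-order and C-bounds of Hennequin et al. (2024).

## 1 Introduction

In multi-view learning, each example comes with several representations. A common way to combine them is to train voters on each view and take a weighted majority vote. PAC-Bayesian theory certifies such a vote on the same sample that was used to choose its weights. Sun et al. (2017) treated two views, and Goyal et al. (2017) handled any number of views through a hierarchy of distributions. Hennequin et al. (2024), building on Bégin et al. (2016), gave high-probability bounds for this hierarchy with Rényi divergences of order $\alpha>1$, and algorithms that minimize them. Their bounds derive from one PAC-Bayes-kl inequality, their Corollary 2.1.

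Rényi divergences of order above one dominate the Kullback-Leibler (KL) divergence. The real benchmark is therefore the KL inequality of Langford and Seeger (2001), in the form given by Maurer (2004):
$$m\,\mathrm{kl}\big(\hat R(Q)\,\|\,R(Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac{2\sqrt m}{\delta}\qquad\text{for all }Q. \tag{1}$$
Langford (2002, Problem 6.1.2) asked whether the sample size can be removed from the logarithm. Foong et al. (2021) showed that the resulting expression is a lower limit for the generic PAC-Bayes theorem, and left its validity open. The usual proof cannot improve the order of the factor, because the exponential moment it uses is at least $\sqrt m$ (Maurer, 2004).

Several partial remedies are known. The bound of Catoni (2007) has no such factor, but its temperature must be fixed in advance. Geometric grids of temperatures (Catoni, 2007; Seldin et al., 2012) have a small additive cost, but inflate the bound by a factor greater than one. Hellström and Guedj (2024) keep the exact form of (1), with the factor $\frac{\pi^2}{3}(1+\min\{m\hat R,\mathrm{KL}\})^2$, which can be polynomial in $m$. Jang et al. (2023) strengthen the left side of (1), and Kuzborskij et al. (2024) change the divergence. Both retain a term of order at least $\ln m$, and their bounds are not comparable with ours.

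Our starting point is that changing the temperature amounts to resampling part of the data. The choice of temperature can therefore be paid for with a maximal inequality in place of a union bound. Our contributions are as follows.

**General Multi-view PAC-Bayesian Bounds.** We replace $2\sqrt m$ by $10+\frac32\ln m$ in the upper bound on the risk (Theorem 2.1). To our knowledge, this is the first improvement in the worst-case order of this factor since Maurer's. We also answer Langford's question, up to an additive constant, for posteriors of moderate complexity (Theorem 2.2).

**A PAC-Bayes-$\lambda$ Inequality With No Sample-Size Term.** We replace $2\sqrt m$ by $2$ in the inequality of Thiemann et al. (2017) and in its multi-view version (Theorem 2.4).

**Extension to Oracle Bounds and C-Bounds.** We transfer these gains to the majority vote. We also show that Rényi orders below one, which Hennequin et al. propose as a direction for tightening their bounds, cannot be used.

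## 2 Multi-view PAC-Bayesian Learning

An example $z=(\boldsymbol x^1,\dots,\boldsymbol x^V,y)$ consists of $V$ views and a label from a finite set. The sample $S=(z_1,\dots,z_m)$ is drawn from $\mathcal D^m$. View $v$ has a set $\mathcal H_v$ of voters, a prior $\mathcal P_v$ and a posterior $\mathcal Q_v$. The views carry a hyper-prior $\pi$ and a hyper-posterior $\rho$. Priors do not depend on $S$. The majority vote returns the label of largest weight under $v\sim\rho$, $h\sim\mathcal Q_v$, and its risk is $R^{\mathcal V}_{\mathcal D}$. The Gibbs risk is
$$\mathfrak R^{\mathcal V}_{\mathcal D}=\mathbb E_{\mathcal D}\,\mathbb E_{v\sim\rho}\,\mathbb E_{h\sim\mathcal Q_v}\,\mathbb I\big(h(\boldsymbol x^v)\ne y\big),$$
and $\hat{\mathfrak R}^{\mathcal V}_S$ is its empirical version.

We state the theorems for an arbitrary probability space $(\mathcal G,P)$ and a jointly measurable loss $\ell(g,z)\in[0,1]$. Write $R(g)=\mathbb E_{\mathcal D}\,\ell(g,z)$ and $\hat R(g)=\frac1m\sum_i\ell(g,z_i)$, and let $R(Q)$, $\hat R(Q)$ be their means under a posterior $Q$. Throughout, $m\ge1$, $\delta\in(0,1)$, and posteriors satisfy $\mathrm{KL}(Q\|P)<\infty$.

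The multi-view setting is the case $g=(v,h)$, with $P(v,dh)=\pi(v)\mathcal P_v(dh)$ and $Q(v,dh)=\rho(v)\mathcal Q_v(dh)$. The chain rule, and the monotonicity of the Rényi divergence $D_\alpha$ in $\alpha$ (van Erven and Harremoës, 2014), give
$$\mathsf K:=\mathrm{KL}(Q\|P)=\mathbb E_\rho\mathrm{KL}(\mathcal Q_v\|\mathcal P_v)+\mathrm{KL}(\rho\|\pi)\le\mathbb E_\rho D_{\alpha_v}(\mathcal Q_v\|\mathcal P_v)+D_\alpha(\rho\|\pi) \tag{2}$$
for all $\alpha,\alpha_v>1$. Each bound below therefore implies its Rényi version, even when the orders are chosen from the data.

Let $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. Let $\mathrm{kl}_+(q\|p)$ equal $\mathrm{kl}(q\|p)$ if $q<p$, and $0$ otherwise. We write $\overline{\mathrm{kl}}(q\|\psi)$ and $\underline{\mathrm{kl}}(q\|\psi)$ for the largest and smallest $p\in[0,1]$ with $\mathrm{kl}(q\|p)\le\psi$.

### 2.1 General Multi-view PAC-Bayesian Bounds

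Our main result is proved in Appendix B.

**Theorem 2.1 (PAC-Bayes-kl Inequality with a Logarithmic Factor).** *Let $C_m=10+\frac32\ln m$. With probability at least $1-\delta$, for all $Q$,*
$$\mathrm{kl}_+\big(\hat R(Q)\,\|\,R(Q)\big)\le\frac{\mathrm{KL}(Q\|P)+\ln(C_m/\delta)}{m}.$$
*The same holds for $\mathrm{kl}$ with $2C_m$ in place of $C_m$. In particular, with probability at least $1-\delta$, for all $\rho$ and $\{\mathcal Q_v\}$,*
$$\mathrm{kl}\big(\hat{\mathfrak R}^{\mathcal V}_S\,\|\,\mathfrak R^{\mathcal V}_{\mathcal D}\big)\le\frac1m\Big[\mathsf K+\ln\frac{20+3\ln m}{\delta}\Big].$$

Corollary 2.1 of Hennequin et al. has the right side of (2) in place of $\mathsf K$, and $2\sqrt m$ in place of $20+3\ln m$. The overhead thus falls from $\frac12\ln m+O(1)$ to $\ln\ln m+O(1)$.

The next theorem, proved in Appendix D, gives an overhead that does not grow with $m$.

**Theorem 2.2 (PAC-Bayes-kl Inequality with No Sample-Size Term).** *There is a universal constant $c$ with the following property. With probability at least $1-\delta$, for all $Q$, writing $k=\mathrm{KL}(Q\|P)+\ln\frac1\delta$,*
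$$m\,\mathrm{kl}\big(\hat R(Q)\,\|\,R(Q)\big)\le\begin{cases}k+c&\text{if }k\le m^{1/7},\\ k+\ln\ln(e+k)+c&\text{otherwise.}\end{cases}$$

One might also hope to lower the divergence by taking Rényi orders below one, such as $\frac12$. An elementary example rules this out (Appendix E).

**Proposition 2.3 (Orders Below One).** *For all $m$, $V$ and $\varepsilon>0$, there is a binary multi-view problem in which, with probability at least $1-\varepsilon$, some posterior with $\rho=\pi$ satisfies*
$$\mathrm{kl}_+\big(\hat{\mathfrak R}^{\mathcal V}_S\,\|\,\mathfrak R^{\mathcal V}_{\mathcal D}\big)>\tfrac18\qquad\text{and}\qquad D_\alpha(\mathcal Q_v\|\mathcal P_v)\le\frac{\alpha\ln2}{1-\alpha}\quad\text{for all $v$ and all }\alpha\in(0,1).$$

With fixed orders below one, an inequality of the form (1) would therefore need a factor exponential in $m$.

### 2.2 First Order Multi-view PAC-Bayesian Bounds

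Optimization often uses the relaxations of (1) due to Thiemann et al. (2017) and Masegosa et al. (2020). Their multi-view form is Theorem 2.3 of Hennequin et al. For these relaxations the factor can be replaced by $2$, with no restriction on the posterior (Appendix C).

**Theorem 2.4 (PAC-Bayes-$\lambda$ Inequality with No Sample-Size Term).** *Let $\psi(Q)=\frac1m\big[\mathrm{KL}(Q\|P)+\ln\frac2\delta\big]$. With probability at least $1-\delta$, for all $Q$ and all $\lambda>0$,*
$$R(Q)\le\frac{\lambda\hat R(Q)+\psi(Q)}{1-e^{-\lambda}}. \tag{3}$$
*Also, with probability at least $1-\delta$, for all $Q$ and all $\gamma>0$,*
$$R(Q)\ge\frac{\ln(1+\gamma)\,\hat R(Q)-\psi(Q)}{\gamma}. \tag{4}$$

Since $1-e^{-\lambda}\ge\lambda(1-\frac\lambda2)$ and $\ln(1+\gamma)\ge\gamma(1-\frac\gamma2)$, these imply the familiar forms, for $\lambda\in(0,2)$ and $\gamma>0$:
$$R\le\frac{\hat R}{1-\frac\lambda2}+\frac{\psi}{\lambda(1-\frac\lambda2)},\qquad R\ge\Big(1-\frac\gamma2\Big)\hat R-\frac\psi\gamma .$$

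We now combine our theorems with the first-order oracle bound $R^{\mathcal V}_{\mathcal D}\le2\mathfrak R^{\mathcal V}_{\mathcal D}$ (Goyal et al., 2017). All corollaries are proved in Appendix E.

**Corollary 2.5 (First Order Multi-view Bounds).** *Each of the following holds with probability at least $1-\delta$, for all $\rho$ and $\{\mathcal Q_v\}$:*
$$R^{\mathcal V}_{\mathcal D}\le2\,\overline{\mathrm{kl}}\Big(\hat{\mathfrak R}^{\mathcal V}_S\,\Big\|\,\frac{\mathsf K+\ln(C_m/\delta)}m\Big),\qquad R^{\mathcal V}_{\mathcal D}\le\inf_{\lambda>0}\frac{2}{1-e^{-\lambda}}\Big(\lambda\hat{\mathfrak R}^{\mathcal V}_S+\frac{\mathsf K+\ln(2/\delta)}m\Big).$$

### 2.3 Second Order Multi-view PAC-Bayesian Bounds

The joint error $e^{\mathcal V}_{\mathcal D}$ is the probability that two independent draws from $Q$ both err on a random example. Let $\hat e^{\mathcal V}_S$ be its empirical version. The second-order oracle bound is $R^{\mathcal V}_{\mathcal D}\le4e^{\mathcal V}_{\mathcal D}$ (Masegosa et al., 2020; Hennequin et al., 2024).

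**Corollary 2.6 (Second Order Multi-view Bounds).** *Each of the following holds with probability at least $1-\delta$, for all $\rho$ and $\{\mathcal Q_v\}$:*
$$R^{\mathcal V}_{\mathcal D}\le4\,\overline{\mathrm{kl}}\Big(\hat e^{\mathcal V}_S\,\Big\|\,\frac{2\mathsf K+\ln(C_m/\delta)}m\Big),\qquad R^{\mathcal V}_{\mathcal D}\le\inf_{\lambda>0}\frac{4}{1-e^{-\lambda}}\Big(\lambda\hat e^{\mathcal V}_S+\frac{2\mathsf K+\ln(2/\delta)}m\Big).$$

## 3 Multi-view PAC-Bayesian C-Bounds

The disagreement $d^{\mathcal V}_{\mathcal D}$ is the probability that two independent draws from $Q$ predict different labels. Let $\hat d^{\mathcal V}$ be its empirical value on $n$ i.i.d. examples, which need no labels. For binary labels and $\mathfrak R^{\mathcal V}_{\mathcal D}<\frac12$, we have $d^{\mathcal V}_{\mathcal D}<\frac12$, and the C-bound (Lacasse et al., 2006; Goyal et al., 2017) states that
$$R^{\mathcal V}_{\mathcal D}\le1-\frac{(1-2\mathfrak R^{\mathcal V}_{\mathcal D})^2}{1-2d^{\mathcal V}_{\mathcal D}}. \tag{5}$$

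**Corollary 3.1 (Multi-view PAC-Bayesian C-Bound).** *For binary labels, put*
$$\bar r=\overline{\mathrm{kl}}\Big(\hat{\mathfrak R}^{\mathcal V}_S\,\Big\|\,\frac{\mathsf K+\ln(2C_m/\delta)}m\Big),\qquad \underline d=\underline{\mathrm{kl}}\Big(\hat d^{\mathcal V}\,\Big\|\,\frac{2\mathsf K+\ln(2C_n/\delta)}n\Big).$$
*With probability at least $1-\delta$, all $\rho$ and $\{\mathcal Q_v\}$ with $\bar r<\frac12$ satisfy $R^{\mathcal V}_{\mathcal D}\le1-(1-2\bar r)^2/(1-2\underline d)$.*

## 4 Self-Bounding Algorithms

Our bounds are uniform in the posteriors and in $\lambda$ and $\gamma$. They therefore certify any output of the self-bounding algorithms of Hennequin et al., and can serve as objectives for those algorithms. We report no experiments. The table lists the factor multiplying $1/\delta$ in each upper bound on the Gibbs risk.

| $m$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
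| Maurer; Thiemann et al.; Hennequin et al. | 20 | 63.2 | 200 | 2000 |
| Theorem 2.1 (kl form) | 16.9 | 20.4 | 23.8 | 30.7 |
| Theorem 2.4 ($\lambda$ form) | 2 | 2 | 2 | 2 |

We have $C_m<2\sqrt m$ for $m\ge67$. For the two-sided inequality, $2C_m<2\sqrt m$ for $m\ge360$. The factor of Hellström and Guedj is below $C_m$ only when $\min\{m\hat R,\mathrm{KL}\}=O(\sqrt{\ln m})$. For $m\le10^6$, that minimum must be less than $2.1$.

## 5 Conclusion

The factor $\sqrt m$ is not needed in the PAC-Bayes-kl inequality, with one view or several. A logarithmic factor always suffices. A constant suffices for posteriors of moderate complexity, and for all posteriors in the $\lambda$ form.

Langford's question is not completely settled. We do not know whether the doubly logarithmic overhead is necessary when the divergence is large. The constant in Theorem 2.2 is also not explicit, so numerical certificates should use Theorems 2.1 and 2.4.

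# Supplementary Materials

## A Mathematical Tools

**Theorem A.1 (Donsker–Varadhan Change of Measure).** For bounded measurable $\phi$, we have $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\phi$.

**Theorem A.2 (Doob's Inequality).** A nonnegative martingale $M_0,\dots,M_m$ satisfies $\Pr\{\max_kM_k\ge x\}\le\mathbb EM_0/x$ for all $x>0$.

**Theorem A.3 (Maurer, 2004; Germain et al., 2015, for $m<8$).** Inequality (1) holds with probability at least $1-\delta$.

**Theorem A.4 (Poisson Processes).** Let $\mu$ be a finite measure and $\theta$ a bounded positive function.

1. The Poisson process of intensity $\theta\mu$ has density $\xi\mapsto e^{-\int(\theta-1)d\mu}\prod_{z\in\xi}\theta(z)$ with respect to that of intensity $\mu$.
2. If $\mu\le\mu'$, the two Poisson processes can be coupled so that the first is contained in the second.
3. If $M$ is Poisson with integer mean $m$, then $\Pr\{M\le m\}\ge\frac12$ and $\Pr\{M\ge m\}\ge\frac12$ (see Choi, 1994).

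**Theorem A.5 (Anderson, 1955).** Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$, let $A=-A$ be convex, and let $a\in\mathbb R^d$. Then $\Pr\{\zeta+\lambda a\in A\}$ is nonincreasing in $\lambda\ge0$.

## B Proof of the PAC-Bayes-kl Inequality

### B.1 A Maximal Inequality for Resampling

For $t\in[0,1]$, keep each example of $S$ with probability $t$, and otherwise replace it by a fresh draw from $\mathcal D$, independently across examples. For $F\ge0$, let $T_tF(S)$ be the mean of $F$ on the resulting sample. The operators $T_t$ are linear and monotone, preserve constants and expectations, and satisfy $T_sT_t=T_{st}$.

The first lemma uses Rota's (1962) idea of dominating a semigroup by an average of martingales.

**Lemma B.1.** *Let $0\le b(S)\le\Lambda$ and $b^*=\sup_{t\in[0,1]}T_tb$. For $0<a\le\Lambda$,*
$$\mathbb E(b^*-a)_+\le\ln(\Lambda/a)\,\mathbb Eb.$$

*Proof.* For a permutation $\sigma$ of $\{1,\dots,m\}$, the sequence $M^\sigma_k=\mathbb E[b\mid z_{\sigma(1)},\dots,z_{\sigma(k)}]$ is a martingale with values in $[0,\Lambda]$. Given its size, the set of kept indices is uniformly distributed. Averaging over a uniform $\sigma$ therefore gives
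$$T_tb=\sum_{k=0}^m\binom mkt^k(1-t)^{m-k}\,\mathbb E_\sigma M^\sigma_k\le\mathbb E_\sigma\max_kM_k^\sigma .$$
By Jensen's inequality and Theorem A.2,
$$\mathbb E(b^*-a)_+\le\mathbb E_\sigma\int_a^\Lambda\Pr\{\max_kM^\sigma_k>x\}\,dx\le\mathbb Eb\int_a^\Lambda\frac{dx}x.\qquad\blacksquare$$

The second lemma is the key step. It handles $N$ values of $t$ at a cost of order $\ln N$, where a union bound would cost $N$.

**Lemma B.2.** *Let $F_1,\dots,F_N,Y$ be nonnegative functions of $S$ with $\sum_j\mathbb EF_j\le1$. Let $\mathcal T\subset(0,1]$ have $N$ elements. For every $\Lambda>0$,*
$$\Pr\Big\{Y+\sum_{j=1}^N\max_{t\in\mathcal T}T_tF_j\ge\Lambda\Big\}\le\frac{16}{15}\cdot\frac{\ln(16N^2)+\mathbb EY}{\Lambda}.$$

*Proof.* List $\mathcal T$ as $t_1>\dots>t_N$, and define
$$\varphi_{j,i}=\min\{T_{t_i}F_j,\Lambda\},\qquad b_{j,1}=\varphi_{j,1},\qquad b_{j,i}=\varphi_{j,i}-T_{t_i/t_{i-1}}\varphi_{j,i-1}\quad(i\ge2).$$
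The function $T_{t_i/t_{i-1}}\varphi_{j,i-1}$ is at most $T_{t_i}F_j$ and at most $\Lambda$. Hence $0\le b_{j,i}\le\Lambda$. The expectations telescope, so
$$\sum_{j,i}\mathbb Eb_{j,i}=\sum_j\mathbb E\varphi_{j,N}\le1.$$
Induction on $i$ gives $\varphi_{j,i}=\sum_{l\le i}T_{t_i/t_l}b_{j,l}$. Thus $\max_i\varphi_{j,i}\le\sum_lb^*_{j,l}$.

A sum of nonnegative terms that reaches $\Lambda$ still does so after each term is truncated at $\Lambda$. On the event in the statement we therefore have $Y+\sum_j\max_i\varphi_{j,i}\ge\Lambda$, and so $Y+\sum_{j,l}b^*_{j,l}\ge\Lambda$. With $a=\Lambda/(16N^2)$, this implies
$$Y+\sum_{j,l}(b^*_{j,l}-a)_+\ge\tfrac{15}{16}\Lambda .$$
By Lemma B.1, the left side has mean at most $\mathbb EY+\ln(16N^2)$. Markov's inequality concludes the proof. $\blacksquare$

Cutting each summand at two levels follows Stein and Weiss (1969). For the Euclidean heat semigroup, weak-type bounds that are logarithmic and doubly logarithmic in the dimension were obtained by Spector and Stockdale (2026) and Wang et al. (2026), respectively. We do not use those results.

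### B.2 Proof of Theorem 2.1

The two-sided statement follows from the one-sided one, applied to $\ell$ and $1-\ell$ with $\delta/2$ each.

The function $2\sqrt m-\frac32\ln m$ is convex in $\ln m$, and is below $10$ at $m=1$ and at $m=64$. Theorem A.3 therefore covers $m\le64$. From now on, assume $m\ge64$.

**Step 1: Reduction to one parameter.** Put $s(g)=1-R(g)$, and for $u\in\mathbb R$ define
$$U(u)=\mathbb E_{g\sim P}\prod_{i=1}^m\frac{1+e^u(1-\ell(g,z_i))}{1+e^us(g)}.$$
Let $q=\hat R(Q)$ and $p=R(Q)$. Concavity of the logarithm gives $\ln(1+e^ux)\ge x\ln(1+e^u)$ for $x\in[0,1]$. It also gives $\mathbb E_Q\ln(1+e^us(g))\le\ln(1+e^u(1-p))$. By Theorem A.1,
$$m\big[(1-q)\ln(1+e^u)-\ln(1+e^u(1-p))\big]\le\mathrm{KL}(Q\|P)+\ln U(u).$$
With $\lambda=\ln(1+e^u)$, the bracket equals $\lambda(1-q)-\ln(p+(1-p)e^\lambda)$. Its supremum over $\lambda>0$ is the one-sided Cramér transform $\mathrm{kl}_+(q\|p)$. This is the usual link between Catoni's bound and the kl bound (Germain et al., 2009). It remains to prove that
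$$\Pr\{\sup_uU(u)\ge\Lambda\}\le C_m/\Lambda\qquad\text{for all }\Lambda>0. \tag{6}$$

If $s(g)>0$, put $f_g=(1-\ell(g,\cdot))/s(g)$ and $w_g=\ln s(g)$. If $s(g)=0$, put $f_g=1$ and $w_g=0$. In both cases $f_g\ge0$ and $\mathbb E_{\mathcal D}f_g=1$. Define
$$L_g(w)=\prod_{i=1}^m\frac{1+e^wf_g(z_i)}{1+e^w}=T_{t(w)}\Big[\prod_{i=1}^mf_g(z_i)\Big],\qquad t(w)=\frac{e^w}{1+e^w}. \tag{7}$$
Note that $\mathbb EL_g(w)=1$. By Fubini's theorem, almost surely, $P$-almost every $g$ with $s(g)=0$ has $\ell(g,z_i)=1$ for all $i$. Hence, almost surely, $U(u)=\mathbb E_PL_g(u+w_g)$ for all $u$.

**Step 2: Discretization.** Let $\eta=m^{-1/2}$. Each function $w\mapsto\ln(1+e^wf_g(z_i))$ is convex, and $\ln(1+e^w)$ has second derivative at most $\frac14$. Thus $(\ln L_g)''\ge-m/4$. On an interval of length $\eta$, the function $\ln L_g$ therefore exceeds its chord by at most $m\eta^2/32=\frac1{32}$. By convexity of the exponential, for $\theta\in[0,1]$,
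$$L_g(w+\theta\eta)\le e^{1/32}\big[(1-\theta)L_g(w)+\theta L_g(w+\eta)\big]. \tag{8}$$

Write $w_g=\eta\sum_{k\in\mathbb Z}k\,\theta_g(k)$, where $\theta_g$ is a probability vector supported on $\lfloor w_g/\eta\rfloor$ and the next integer. Apply (8) once to move $u$ onto the lattice $\eta\mathbb Z$, and once to move $w_g$ onto it. This gives
$$\sup_uU(u)\le e^{1/16}\sup_{l\in\mathbb Z}\ \mathbb E_P\sum_{k\in\mathbb Z}\theta_g(k)\,L_g\big((l+k)\eta\big). \tag{9}$$

**Step 3: Extreme terms.** Let $k_0=\lceil\sqrt m\ln(8m)\rceil$ and $\varepsilon=e^{-k_0\eta}\le\frac1{8m}$. For $f\ge0$,
$$\frac{1+xf}{1+x}\le1+\varepsilon f\quad(0<x\le\varepsilon),\qquad\frac{1+xf}{1+x}\le\varepsilon+f\quad(x\ge1/\varepsilon).$$
The two right sides equal $1+\varepsilon$ times the value of the fraction at $x=\varepsilon$ and at $x=1/\varepsilon$, respectively. Since $(1+\varepsilon)^m\le e^{1/8}$, the terms of the expectation in (9) with $|l+k|\ge k_0$ total at most
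$$Y=e^{1/8}\,\mathbb E_P\big[L_g(-k_0\eta)+L_g(k_0\eta)\big].$$
This variable does not depend on $l$, and $\mathbb EY=2e^{1/8}$.

**Step 4: Central terms.** Let $N=2k_0-1$ and $\mathcal T=\{t(k\eta):|k|<k_0\}$. For $j=1,\dots,N$, define
$$F_j=\mathbb E_P\Big[\Big(\sum_{k\equiv j\ (\mathrm{mod}\ N)}\theta_g(k)\Big)\prod_{i=1}^mf_g(z_i)\Big].$$
Then $\sum_j\mathbb EF_j=1$.

Fix $l$. Each residue class $j$ contains exactly one $k$ with $|l+k|<k_0$. For that $k$, (7) gives
$$\mathbb E_P\big[\theta_g(k)L_g((l+k)\eta)\big]\le T_{t((l+k)\eta)}F_j\le\max_{t\in\mathcal T}T_tF_j .$$
Summing over $j$, and using (9) and Step 3, we obtain
$$\sup_uU(u)\le e^{1/16}\Big(Y+\sum_{j=1}^N\max_{t\in\mathcal T}T_tF_j\Big).$$
Lemma B.2 now yields (6) with $C_m$ replaced by
$$C'_m=\tfrac{16}{15}e^{1/16}\big(2\ln N+\ln16+2e^{1/8}\big).$$

**Step 5: The constant.** Put $x=\ln m\ge\ln64$. We have $N\le2\sqrt m\ln(8m)+1\le\sqrt m\,(2x+4.3)$. Hence
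$$C'_m\le1.136\,\big(x+2\ln(2x+4.3)+5.04\big).$$
At $x=\ln64$ the right side is below $16.22$, while $10+\frac32x>16.23$. For $x\ge\ln64$ its derivative is at most $1.136\,(1+4/12.6)<\frac32$. Thus $C'_m\le C_m$, which proves (6). $\blacksquare$

## C PAC-Bayes-$\lambda$ Inequality

We use the first-passage argument behind maximal inequalities for demimartingales (Newman and Wright, 1982). Ming et al. (2026) use such an inequality to optimize the betting fraction in a single product of e-values, which corresponds here to a single voter. For mixtures over voters, we obtain the required monotonicity by making the sample size Poisson.

**Lemma C.1.** *Let $W_1,\dots,W_N\ge0$ with $\mathbb EW_1\le1$. Let $\Lambda>0$ and $A_j=\{\max_{i\le j}W_i\le\Lambda\}$. If $\mathbb E[W_{j+1};A_j]\le\mathbb E[W_j;A_j]$ for all $j<N$, then $\Pr\{\max_jW_j>\Lambda\}\le1/\Lambda$.*

*Proof.* Let $A_0$ be the whole space. Since $W_j>\Lambda$ on $A_{j-1}\setminus A_j$,
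$$\Lambda\Pr(A_N^c)\le\sum_{j=1}^N\big(\mathbb E[W_j;A_{j-1}]-\mathbb E[W_j;A_j]\big)\le\mathbb EW_1.\qquad\blacksquare$$

**Proof of Theorem 2.4.** For $\beta>-1$ and a finite multiset $\xi$ of examples, put
$$W_\beta(\xi)=\mathbb E_{g\sim P}\Big[e^{-\beta mR(g)}\prod_{z\in\xi}\big(1+\beta\ell(g,z)\big)\Big].$$
Extend $S$ to an infinite i.i.d. sequence, and let $M$ be an independent Poisson variable of mean $m$. Then $\xi=\{z_1,\dots,z_M\}$ is a Poisson process of intensity $m\mathcal D$. Let $\Pi_{g,\beta}$ be the law of the Poisson process of intensity $m(1+\beta\ell(g,\cdot))\mathcal D$. By Theorem A.4(1), every event $A$ determined by $\xi$ satisfies
$$\mathbb E[W_\beta(\xi);A]=\mathbb E_{g\sim P}\,\Pi_{g,\beta}(A). \tag{10}$$

*Negative parameters.* Take $0>\beta_1>\dots>\beta_N>-1$, and let $A_j=\{\max_{i\le j}W_{\beta_i}(\xi)\le\Lambda\}$. Adding points to $\xi$ can only decrease each $W_{\beta_i}$, so it preserves $A_j$. The intensity of $\Pi_{g,\beta_{j+1}}$ is at most that of $\Pi_{g,\beta_j}$. Theorem A.4(2) thus gives
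$$\Pi_{g,\beta_{j+1}}(A_j)\le\Pi_{g,\beta_j}(A_j). \tag{11}$$
By (10) and (11), Lemma C.1 applies. Let the finite set of parameters increase to a dense subset of $(-1,0)$. Continuity in $\beta$ gives
$$\Pr\Big\{\sup_{-1<\beta<0}W_\beta(\xi)>\Lambda\Big\}\le\frac1\Lambda.$$
On $\{M\le m\}$ we have $W_\beta(\xi)\ge W_\beta(S)$ for all such $\beta$. This event is independent of $S$ and has probability at least $\frac12$. Therefore
$$\Pr\Big\{\sup_{-1<\beta<0}W_\beta(S)>\Lambda\Big\}\le\frac2\Lambda. \tag{12}$$

*Positive parameters.* Take $0<\beta_1<\dots<\beta_N$. Now $A_j$ is preserved by deleting points, and the intensities increase with $j$, so (11) holds again. On $\{M\ge m\}$ we have $W_\beta(\xi)\ge W_\beta(S)$. Hence (12) also holds for the supremum over $\beta>0$.

*Change of measure.* By concavity, $\ln(1+\beta x)\ge x\ln(1+\beta)$ for $x\in[0,1]$. Theorem A.1 gives, for all $Q$ and $\beta$,
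$$m\big[\ln(1+\beta)\hat R(Q)-\beta R(Q)\big]\le\mathrm{KL}(Q\|P)+\ln W_\beta(S).$$
Take $\Lambda=2/\delta$. The choice $\beta=e^{-\lambda}-1$ yields (3), and $\beta=\gamma$ yields (4). $\blacksquare$

## D PAC-Bayes-kl Inequality with No Sample-Size Term

In this appendix, $c_1,c_2,\dots$ and $m_0$ are universal constants, with $m_0$ sufficiently large. Put $\lambda_0=m^{-1/3}/\ln m$ and $\Gamma=[0,\lambda_0]\cap m^{-1/2}\mathbb Z$. Define
$$X_g=m\big(R(g)-\hat R(g)\big),\qquad\sigma_g^2=\mathrm{Var}_{\mathcal D}\,\ell(g,z),\qquad H_\lambda(x)=\mathbb E_{g\sim P}\,e^{\lambda x_g-m\lambda^2\sigma_g^2/2}.$$

The next lemma is proved first for Gaussian vectors. It is then transferred by Lindeberg's method with a smooth maximum, as in Chatterjee (2005). We control relative errors, so that the estimate survives for large $\Lambda$.

**Lemma D.1.** *For $m\ge m_0$ and $\Lambda>0$, we have $\Pr\{\max_{\lambda\in\Gamma}H_\lambda(X)>\Lambda\}\le c_1/\Lambda$.*

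*Proof.* We may assume that $\mathcal G$ is finite. Indeed, replace $P$ by the empirical measure of independent draws from $P$. The finitely many values $H_\lambda(X)$ converge almost surely as the number of draws grows, and Fatou's lemma transfers the bound.

*The Gaussian case.* Let $X'$ be a centered Gaussian vector with the covariance of $X$. Write $X'_g=a_g\cdot\zeta$, with $\zeta$ standard Gaussian and $|a_g|^2=m\sigma_g^2$. The function
$$W_\lambda(\zeta)=\mathbb E_P\big[\cosh(\lambda\,a_g\cdot\zeta)\,e^{-\lambda^2|a_g|^2/2}\big]$$
is the density of a mixture of the laws of $\zeta\pm\lambda a_g$, relative to the law of $\zeta$. It is even and convex, so the sets $A_j$ of Lemma C.1 are symmetric and convex. With $\Gamma$ in increasing order, Theorem A.5 verifies the hypothesis of that lemma. Since $H_\lambda(X')\le2W_\lambda$, the variable $H^*=\max_{\lambda\in\Gamma}H_\lambda(X')$ satisfies
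$$\Pr\{H^*>u\}\le2/u\qquad(u>0). \tag{13}$$

*A smooth test function.* Let $r=\lceil\ln m\rceil\ge2$ and $\tau=r\lambda_0\le2m^{-1/3}\le1$. Put
$$B(x)=\sum_{\lambda\in\Gamma}\big(H_\lambda(x)/\Lambda\big)^r,\qquad\Phi=\frac B{1+B}.$$
Expanding the powers gives a finite sum $B(x)=\sum_\omega b_\omega e^{\omega\cdot x}$, with $b_\omega>0$ and $\|\omega\|_1\le\tau$.

Fix vectors $x$ and $Z$, and write $y=\omega\cdot Z$. Let $\langle\cdot\rangle$ be the average over $\omega$ with weights proportional to $b_\omega e^{\omega\cdot x}$. Then $B(x+sZ)=B(x)\langle e^{sy}\rangle$.

Now $\Phi$ is the logistic function of $\ln B$. The first three derivatives of the logistic function are bounded in absolute value by the function itself. The derivatives of $\ln B(x+sZ)$ in $s$ are the cumulants of $y$ under the weights tilted by $e^{sy}$. By Hölder's inequality, for $j\in\{2,3\}$ and $s\in[0,1]$,
$$\Big|\frac{d^j}{ds^j}\Phi(x+sZ)\Big|\le c_2\,\Phi(x+sZ)\,\frac{\langle|y|^je^{sy}\rangle}{\langle e^{sy}\rangle}.$$
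We have $\Phi(x+sZ)\le\Phi(x)\max\{1,\langle e^{sy}\rangle\}$, and Jensen's inequality gives $1/\langle e^{sy}\rangle\le\langle e^{|y|}\rangle$. Consequently
$$\Big|\frac{d^j}{ds^j}\Phi(x+sZ)\Big|\le c_2\Phi(x)\langle|y|^je^{|y|}\rangle\langle e^{|y|}\rangle\le c_2\Phi(x)\langle|y|^je^{2|y|}\rangle. \tag{14}$$
The last step holds because increasing functions of $|y|$ are positively correlated.

*Replacement.* Let $Z=(R(g)-\ell(g,z))_g$ with $z\sim\mathcal D$, and let $Z'$ be centered Gaussian with the same covariance. For each $\omega$, we have $|\omega\cdot Z|\le\tau$, and $\omega\cdot Z'$ is centered Gaussian with variance at most $\tau^2$. For both vectors, the right side of (14) therefore has mean at most $c_3\tau^j\Phi(x)$.

The first two moments of $Z$ and $Z'$ agree. For $m\ge m_0$, Taylor's formula gives
$$\mathbb E\Phi(x+Z)\le\mathbb E\Phi(x+Z')+c_3\tau^3\Phi(x),\qquad\mathbb E\Phi(x+Z')\ge(1-c_3\tau^2)\Phi(x)\ge\tfrac12\Phi(x).$$
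Hence $\mathbb E\Phi(x+Z)\le(1+2c_3\tau^3)\,\mathbb E\Phi(x+Z')$ for every $x$. The vector $X$ is a sum of $m$ independent copies of $Z$. Replacing them one at a time, and using $m\tau^3\le8$, we obtain $\mathbb E\Phi(X)\le e^{16c_3}\,\mathbb E\Phi(X')$.

Finally, $|\Gamma|\le m\le e^r$ and $r\ge2$, so $\Phi(X')\le\min\{1,(eH^*/\Lambda)^2\}$. By (13),
$$\mathbb E\Phi(X')\le\int_0^12u\cdot\frac{2e}{\Lambda u}\,du=\frac{4e}\Lambda.$$
Since $\Phi(X)\ge\frac12$ on the event in the statement, the lemma follows. $\blacksquare$

**Proof of Theorem 2.2.** Write $q=\hat R(Q)$ and $p=R(Q)$. By the symmetry $\ell\mapsto1-\ell$, it suffices to treat posteriors with $q<p$, with failure probability $\delta/2$. Put
$$\Delta=p-q,\qquad\nu=p(1-p),\qquad I(x\|y)=x\ln\frac xy-x+y.$$
Each of the following holds for all such posteriors, with probability at least $1-\delta/8$.

- (a) $m\,\mathrm{kl}(q\|p)\le k+\ln(8C_m)$. This is Theorem 2.1.
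- (b) $mI(q\|p)\le k+\ln16$. This is (3), optimized over $\lambda$.
- (c) $mI(1-q\|1-p)\le k+\ln16$. This is (4) for the loss $1-\ell$, optimized over $\gamma$.
- (d) If $m\ge m_0$, then $m(\lambda\Delta-\lambda^2\nu/2)\le k+\ln(8c_1)$ for all $\lambda\in\Gamma$. This follows from Lemma D.1 and Theorem A.1, because $\mathbb E_Q\sigma_g^2\le\mathbb E_Q[R(g)(1-R(g))]\le\nu$.

Assume all four. If $m<m_0$, then (a) proves the claim. If $k>m^{1/7}$, then $C_m\le21\ln(e+k)$, and (a) again proves the claim. So let $m\ge m_0$ and $k\le m^{1/7}$. Then (a) gives $m\,\mathrm{kl}(q\|p)\le2m^{1/7}$. We use
$$\mathrm{kl}(q\|p)=\int_q^p\frac{x-q}{x(1-x)}\,dx,\qquad|x(1-x)-\nu|\le\Delta\quad\text{on }[q,p]. \tag{15}$$

*Case 1: $\Delta\le\lambda_0\nu$.* By (15) and $\lambda_0\le\frac12$,
$$m\,\mathrm{kl}(q\|p)\le\frac{m\Delta^2}{2(\nu-\Delta)}\le\frac{m\Delta^2}{2\nu}+m\nu\lambda_0^3\le\frac{m\Delta^2}{2\nu}+\frac14.$$
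Choose $\lambda\in\Gamma$ within $m^{-1/2}$ of $\Delta/\nu$. Then
$$m\Big(\lambda\Delta-\frac{\lambda^2\nu}2\Big)=\frac{m\Delta^2}{2\nu}-\frac{m\nu}2\Big(\lambda-\frac\Delta\nu\Big)^2\ge\frac{m\Delta^2}{2\nu}-\frac18.$$
By (d), $m\,\mathrm{kl}(q\|p)\le k+\ln(8c_1)+\frac38$.

*Case 2: $\Delta>\lambda_0\nu$.* By (15),
$$\mathrm{kl}(q\|p)\ge\frac{\Delta^2}{2(\nu+\Delta)}\ge\frac{\lambda_0\Delta}4.$$
Since $m\,\mathrm{kl}(q\|p)\le2m^{1/7}$, we get $m\Delta^2\le64\,m^{-1/21}\ln^2m\le c_4$.

Now $\mathrm{kl}(q\|p)=I(q\|p)+I(1-q\|1-p)$, and $I(x\|y)\le(x-y)^2/y$. As $\max\{p,1-p\}\ge\frac12$, one of the two summands is at most $2\Delta^2$. The other is bounded by (b) or (c). Therefore $m\,\mathrm{kl}(q\|p)\le k+\ln16+2c_4$. $\blacksquare$

## E Proofs of the Remaining Multi-view Results

**Proof of Proposition 2.3.** Let all views equal one variable that is uniform on $\{1,\dots,N\}$, with $N\ge m^2/\varepsilon$. Let the label be an independent fair bit. Let each $\mathcal P_v$ be uniform over all binary functions on $\{1,\dots,N\}$.

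With probability at least $1-\varepsilon$, the $m$ inputs are distinct, so some voter $h_S$ fits the sample. Take $\rho=\pi$, and let $\mathcal Q_v$ be the equal mixture of $\mathcal P_v$ and the point mass at $h_S$. Then $\mathfrak R^{\mathcal V}_{\mathcal D}=\frac12$ and $\hat{\mathfrak R}^{\mathcal V}_S=\frac14$, and $\mathrm{kl}(\frac14\|\frac12)>\frac18$. Since $\mathcal Q_v\ge\frac12\mathcal P_v$,
$$D_\alpha(\mathcal Q_v\|\mathcal P_v)=-\frac1{1-\alpha}\ln\sum_h\mathcal Q_v(h)^\alpha\mathcal P_v(h)^{1-\alpha}\le\frac{\alpha\ln2}{1-\alpha}.\qquad\blacksquare$$

**Proof of Corollaries 2.5 and 2.6.** Let $w(z)$ be the $Q$-mass of the voters that err on $z$. The majority vote can err only if $w(z)\ge\frac12$. Markov's inequality gives $R^{\mathcal V}_{\mathcal D}\le2\,\mathbb Ew=2\mathfrak R^{\mathcal V}_{\mathcal D}$ and $R^{\mathcal V}_{\mathcal D}\le4\,\mathbb Ew^2=4e^{\mathcal V}_{\mathcal D}$.

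For Corollary 2.5, apply Theorem 2.1 and (3) to the zero-one loss. For Corollary 2.6, apply them on $\mathcal G^2$, with prior $P\otimes P$ and loss $\ell(g,z)\ell(g',z)$. The posterior $Q\otimes Q$ has risk $e^{\mathcal V}_{\mathcal D}$ and divergence $2\mathsf K$. $\blacksquare$

**Proof of Corollary 3.1.** Apply the one-sided part of Theorem 2.1 twice, with $\delta/2$ each time. With the zero-one loss it gives $\mathfrak R^{\mathcal V}_{\mathcal D}\le\bar r$. On $\mathcal G^2$, with the indicator that the two voters agree as the loss, it gives $d^{\mathcal V}_{\mathcal D}\ge\underline d$. The right side of (5) increases with the Gibbs risk and decreases with the disagreement when both are below $\frac12$. The claim follows. $\blacksquare$
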